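# Simultaneous inference for a sparse Gaussian precision matrix without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Public summary

- Bootstrap inference on many entries of a sparse Gaussian precision matrix needs no bound on its eigenvalues, provided that the initial estimator is chosen suitably.
- With best subset regression, the coverage error has a finite-sample bound with an absolute constant. For attractive models, a polynomial-time version loses only a logarithmic factor.
- For the whole matrix in sufficiently high dimension, a computationally expensive joint estimator reaches the largest order of sparsity possible, even among well-conditioned matrices.

**Abstract:** Consider $n$ Gaussian observations in dimension $p>n$ whose graph has degree at most a known $K$. Gao, Dong and Wu justified a bootstrap for the maximum of a de-sparsified precision matrix estimator. They assumed bounded eigenvalues, a cone invertibility condition and $K^2\log^5p=o(n)$. We remove both spectral assumptions by changing the initial estimator. For every positive definite precision matrix and every index set $G$, the coverage error at confidence levels of at least $1/2$ is $O\{(K\log p+L\log n)\sqrt{L/n}\}$, where $L=1+\log|G|$. This uses best subset regression. For attractive models, forward selection gives the same bound with $K\log n$ in place of $K$. For the whole matrix, a joint initial estimator, for which we have no efficient algorithm, gives asymptotically exact coverage when $K^2\log p+\log^5p=o(n)$ and $p\ge K^{3+\epsilon}$. The sparsity order $\sqrt{n/\log p}$ cannot be exceeded by intervals of length $O(\sqrt{\log p/n})$.

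**Keywords:** simultaneous inference; Gaussian graphical models; condition number; bootstrap

## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. Statements about a whole network therefore call for confidence intervals that cover many entries together. De-biased estimators of a single entry are asymptotically normal when the degree satisfies $K\log p=o(\sqrt n)$ [2, 3].

Gao, Dong and Wu [1, Theorem 3.1] showed that a Gaussian bootstrap calibrates the largest studentized error over any index set. Their assumptions include $K^2\log^5p=o(n)$ and $\log^7(pn)=O(n^{1-c})$. Related procedures appear in [4–6]. The weakest sparsity condition we know for calibration over the whole matrix is $K^2\log^3p=o(n)$, due to Chang et al. [4], who also allow non-Gaussian and dependent observations.

These results require eigenvalues bounded away from zero and infinity. That excludes basic sparse models. A random walk has $K=2$ and condition number of order $p^2$. The same is true of the tridiagonal example in [1] if its off-diagonal value is raised from $0.45$ to $0.5$. Misra et al. [7] showed that the graph can be recovered without a condition number bound, and Kelner et al. [8] gave efficient algorithms for attractive and walk-summable models. Those results concern edges of a minimum strength and do not provide calibrated simultaneous intervals.

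This paper makes two improvements to the main theorem of [1].

1. Theorem 3.1 holds for all positive definite matrices of degree at most $K$ and replaces $o(1)$ by an explicit bound. For $K\ge\log n$, its Gaussian approximation rate is unimprovable on suitable index sets.
2. Theorem 3.2 treats wide index sets, including the whole matrix when $p\ge K^{3+\epsilon}$. If $\log^5p=o(n)$, it lowers the sample size requirement from $K^2\log^3p$ to $K^2\log p$, again without eigenvalue conditions.

Several ingredients come from earlier work. It is classical that subset selection predicts well under any design [9]. Our analysis of forward selection uses structural facts about attractive models from [8]. For well-conditioned matrices, the sup-norm bound of Ren et al. [2] already gives conservative intervals when $K^2\log p=o(n)$, and our lower bounds adapt their construction. We use the central limit theorem of Chernozhukov et al. [10], which allows singular covariances; see [11] for related approximation and bootstrap results. The main additional steps are a Gaussian comparison under relative covariance error and a joint estimator whose bias is large on few entries in each column.

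Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

**Notation.** We write $A_j$ for column $j$ of $A$, $\mathbf e_j$ for a coordinate vector, and $\|h\|_A=(h^TAh)^{1/2}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The positive semidefinite order is $\preceq$. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C,c>0$ are absolute unless stated otherwise and may change between lines.

## 2 Simultaneous inference procedures

### 2.1 Model setting

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and put
$$\Theta=\Sigma^{-1},\qquad \sigma_{ij}^2=\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2 .$$
Let $\mathcal G(K)$ consist of all positive definite matrices with at most $K$ nonzero off-diagonal entries per row. The class $\mathcal G(M,K)$ of [1] also requires eigenvalues in $[1/M,M]$.

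We call $\Theta$ *attractive* if its off-diagonal entries are nonpositive after the signs of some variables are changed. Gaussian free fields and all models on trees are attractive.

Fix a nonempty set $G\subseteq\{(i,j):i\le j\}$, and put $m=|G|$ and $L=1+\log m$. Throughout, $\mathcal M(a)$ denotes either $\max_Ga_{ij}$ or $\max_G|a_{ij}|$. The upper bounds hold for both choices.

### 2.2 The de-sparsified estimator

Take an initial estimator $\widehat\Theta$, not necessarily symmetric, and an $N\times p$ data matrix $X$. With $\widehat\Sigma=X^TX/N$, set
$$S=\widehat\Theta^T\widehat\Sigma\widehat\Theta,\qquad \widehat T=\widehat\Theta+\widehat\Theta^T-S,\qquad \widehat\sigma_{ij}^2=S_{ii}S_{jj}+S_{ij}^2,$$
and
$$t_{ij}=\sqrt N(\widehat T_{ij}-\Theta_{ij})/\widehat\sigma_{ij}.$$

We consider three initial estimators. The first two use all the data in both stages, so $N=n$. For each $j$ they select a set $J\not\ni j$ and let $\widehat\Theta_j$ minimize
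$$f_j(u)=\tfrac12u^T\widehat\Sigma u-u_j$$
over vectors supported on $J\cup\{j\}$. The minimum equals $-1/(2\,\mathrm{RSS})$, where RSS is the mean squared residual from regressing variable $j$ on the variables in $J$.

**(I) Best subset.** Choose $J$ of size at most $K$ with the smallest RSS. This requires at most $p^{K+1}$ regressions in total.

**(II) Forward selection.** Start from $J=\emptyset$ and repeatedly add the variable that reduces RSS most. Stop after $K'=1+\lceil32K\log n\rceil$ steps. This takes polynomial time.

**(III) Joint estimator.** Let $\widehat\Sigma_1$ be the sample covariance of the first $n_1$ observations. For a matrix $U$ with $(K+1)$-sparse columns, let $Q(U)\in[0,\infty]$ be the smallest constant such that
$$|h^T(\widehat\Sigma_1U-I)v|\le Q(U)\,\|h\|_{\widehat\Sigma_1}\|Uv\|_{\widehat\Sigma_1}\tag{1}$$
for all $2(K+1)$-sparse $h$ and $(K+1)$-sparse $v$. Take any measurable choice $\widehat\Theta$ among these matrices with
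$$Q(\widehat\Theta)\le\inf_UQ(U)+\sqrt{K\log p/n_1}.$$
Compute $S$ and $\widehat T$ from the remaining $N=n-n_1$ observations.

When $\Theta$ is nearly singular, the errors of different nodewise regressions can be almost the same random variable, even if their supports are disjoint. Criterion (1) limits such shared errors by testing combinations of columns.

### 2.3 Bootstrap method for simultaneous inference

For a positive semidefinite $A$ with positive diagonal, let $Z^A$ be the centered Gaussian array with
$$\operatorname{cov}(Z^A_{ij},Z^A_{kl})=A_{ik}A_{jl}+A_{il}A_{jk}.$$
Let $\zeta^A$ be this array standardized to unit variances, and let $F_A$ be the distribution function of $\mathcal M(\zeta^A)$. The critical value $\bar c_G(\alpha)$ is the $(1-\alpha)$-quantile of $F_S$. This is the bootstrap of [1], with $S$ as the plug-in estimate of $\Theta$. The two-sided choice of $\mathcal M$ gives the intervals
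$$\widehat T_{ij}\pm\bar c_G(\alpha)\widehat\sigma_{ij}/\sqrt N,\qquad(i,j)\in G .$$

To simulate $Z^S$, let $\Gamma$ be an $N\times N$ standard Gaussian matrix. Put $H=(\Gamma+\Gamma^T)/\sqrt2$ and $y_i=X\widehat\Theta_i/\sqrt N$. Then
$$Z^S_{ij}=y_i^THy_j\tag{2}$$
has the required conditional law. One draw costs $O(N^2p+Nm)$ operations and needs no matrix square root.

## 3 Theoretical results

**Assumption 3.1.** $p>n\ge3$, $1\le K<n$, and $\Theta\in\mathcal G(K)$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, use estimator (I), and put*
$$\eta=(K\log p+L\log n)\sqrt{L/n}.$$
*For every $G$ and every $\alpha\in(0,1)$,*
$$\sup_x|P(\mathcal M(t)\le x)-F_\Theta(x)|\le C\eta,\tag{3}$$
$$|P(\mathcal M(t)>\bar c_G(\alpha))-\alpha|\le C\min\Big\{\frac{\eta}{1-\alpha},\sqrt\eta\Big\}.\tag{4}$$
*If $\eta\le c$, then $\max_{i,j}|\widehat\sigma_{ij}/\sigma_{ij}-1|\le C\eta$ with probability at least $1-1/p$.*

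*If $\Theta$ is attractive and $K'<n$, the same statements hold for estimator (II), with $K'$ in place of $K$ in $\eta$.*

Thus the coverage error tends to zero uniformly in $\alpha$, $G$ and $\Theta\in\mathcal G(K)$ whenever $(K+\log n)^2\log^3p=o(n)$. Assumption 3.4 of [1] alone implies this condition. Partial correlations may be arbitrarily close to $\pm1$.

Wide index sets allow a larger degree. Let $\tau(G)$ be the size of a smallest set of indices that meets every pair in $G$, and put
$$r(\Theta)=\max_i\sum_k\frac{\Theta_{ik}^2}{\Theta_{ii}\Theta_{kk}}.$$
Every $\Theta\in\mathcal G(K)$ satisfies $1\le r(\Theta)\le K+1$.

**Assumption 3.2.** $\omega:=\{(K^2\log p+\log^5p)/n\}^{1/2}\to0$.

**Assumption 3.3.** $|G|\ge p^\epsilon\,\tau(G)\,r(\Theta)^3$ for a fixed $\epsilon>0$.

**Theorem 3.2.** *Use estimator (III) with $n_1=\lceil n\sqrt\omega\rceil$. Under Assumptions 3.1–3.3, uniformly over the admissible $\Theta$ and $G$,*
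$$\sup_{\alpha\in(0,1)}|P(\mathcal M(t)>\bar c_G(\alpha))-\alpha|\to0 .$$
*Moreover, $N/n\to1$ and $\max_{i,j}|\widehat\sigma_{ij}/\sigma_{ij}-1|\to0$ in probability.*

For the whole matrix, its off-diagonal part or a full row, $|G|/\tau(G)\ge(p-1)/2$. For these sets and large $p$, Assumption 3.3 holds throughout $\mathcal G(K)$ if $p\ge K^{3+\epsilon'}$ for some fixed $\epsilon'>0$.

No such relation between $p$ and $K$ is needed when $r(\Theta)$ is bounded. Note that $r(\Theta)$ is at most the largest eigenvalue of $\Theta$ scaled to unit diagonal. Hence $r(\Theta)\le M^2$ on $\mathcal G(M,K)$, and $r(\Theta)\le2$ for diagonally dominant matrices, however ill-conditioned.

The next result shows that eigenvalue bounds would not improve these orders. Part (b) is essentially the lower bound of [2].

**Proposition 3.1.** *Fix $\epsilon\in(0,1)$ and $\bar\sigma\ge1$.*

*(a) Let $G=\{(i,i):i\le m\}$ and let $\mathcal M$ be one-sided. Suppose that $nm^2\le p^{1-\epsilon}$ and $\eta_0:=K\log p\sqrt{L/n}\le1$. Define $t$, with $N=n$, from arbitrary statistics $\widehat T_{ii}$ and $\widehat\sigma_{ii}>0$ satisfying $P_{\Theta=I}(\max_i\widehat\sigma_{ii}>\bar\sigma)\le1/p$. For large $p$,*
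$$\sup_{\Theta\in\mathcal G(2,K)}\sup_x|P(\mathcal M(t)\le x)-F_\Theta(x)|\ge c(\epsilon,\bar\sigma)\,\eta_0 .$$

*(b) Suppose that $K^2\le p^{1-\epsilon}$, $\log p=o(n)$ and $K^2\log p/n\to\infty$. No interval for $\Theta_{11}$ with coverage at least $3/4$ throughout $\mathcal G(2,K)$ has length $O_P(\sqrt{\log p/n})$ at $\Theta=I$.*

If $K\ge\log n$, then $\eta\le4\eta_0$, so part (a) matches (3).

## 4 Conclusions

Sparsity and Gaussianity suffice for calibrated simultaneous inference on a precision matrix. In the regimes covered by Proposition 3.1, an arbitrary condition number does not change the order of the required sample size.

There are several limits. All three estimators use an upper bound on the degree. The cost of (I) is exponential in $K$, and we know no efficient algorithm for (III). We do not know whether $p\ge K^{3+\epsilon}$ is needed for the whole matrix. Proposition 3.1(a) concerns approximation by $F_\Theta$, and does not address other calibration schemes. We report no numerical study.

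## Appendix

The definitions in Section 2 are equivariant under positive rescaling of the variables, so we assume $\Theta_{ii}=1$ in the proofs of the upper bounds. Then $\|\Theta_i\|_\Sigma=1$ and $1\le\sigma_{ij}^2\le2$. Also $L\le3\log p$.

Put $\Delta=\widehat\Theta-\Theta$, $E=\widehat\Sigma-\Sigma$, and
$$B=\Delta^T\Sigma\Delta,\qquad R=\Delta^TE\Theta+\Theta E\Delta+\Delta^TE\Delta,\qquad \xi_{ij}=-\sqrt N(\Theta E\Theta)_{ij}/\sigma_{ij}.$$
Since $\widehat\Theta^T\Sigma\widehat\Theta=\Theta+\Delta+\Delta^T+B$, we have $\widehat T-\Theta=-\Theta E\Theta-R-B$. Therefore
$$t_{ij}-\xi_{ij}=\xi_{ij}(\sigma_{ij}/\widehat\sigma_{ij}-1)-\sqrt N(R_{ij}+B_{ij})/\widehat\sigma_{ij}.\tag{A.1}$$

We use three known results.

* **Nazarov's inequality** [13]. The maximum of $k$ centered, jointly Gaussian variables with unit variances has density at most $\sqrt{2\log k}+2$. Thus every $F_A$ is $C\sqrt L$-Lipschitz.
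* **Slepian's inequality.** For such variables, increasing the correlations increases the distribution function of the maximum.
* **Gaussian approximation** [10, Corollary 2]. Consider $N$ independent centered vectors in $\mathbb R^m$ whose coordinates have unit variance and sub-exponential norm at most $b\ge1$. On every rectangle, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $Cb\log(eN)L^{3/2}/\sqrt N$. The covariance is unrestricted.

The summands of $\xi$ are centered products of coordinates of $\Theta x_k\sim N(0,\Theta)$, so $b$ is absolute. Hence
$$\sup_{\text{rectangles }D}|P(\xi_G\in D)-P(\zeta^\Theta_G\in D)|\le CL^{3/2}\log(eN)/\sqrt N.\tag{A.2}$$
For Theorem 3.2, the earlier rate $(\log^5(pN)/N)^{1/4}$ of [12, Theorem 2.1] would also suffice.

**Lemma A.1.** *Fix vectors $a_1,\dots,a_p$ and an integer $k$ with $k\log p\le cN$. With probability at least $1-1/p$, for all $V$ with $|V|\le k$ and all $u,v\in\operatorname{span}\{a_i,\Theta_i:i\in V\}$,*
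$$|u^TEv|\le C\sqrt{|V|\log p/N}\,\|u\|_\Sigma\|v\|_\Sigma.\tag{A.3}$$
*In particular, $\|u\|_\Sigma^2$ and $\|u\|^2_{\widehat\Sigma}$ agree within a factor of two on these spaces.*

**Lemma A.2.** *Let $A,A'$ be positive semidefinite with positive diagonals, and let $0<\gamma\le1/8$. Suppose that*
$$(1-\gamma)A_{VV}\preceq A'_{VV}\preceq(1+\gamma)A_{VV}\quad\text{whenever }|V|\le4.$$
*Then $\sup_x|F_A(x)^2-F_{A'}(x)^2|\le C\gamma L$.*

**Lemma A.3.** *Suppose that (A.3) holds for $|V|\le4$ and that $\max_j\|\Delta_j\|_{\widehat\Sigma}\le\delta$, where $\sqrt{\log p/N}\le\delta\le c$. Then*
$$\max_{i,j}|\widehat\sigma_{ij}/\sigma_{ij}-1|\le C\delta,\qquad\sup_x|F_S(x)^2-F_\Theta(x)^2|\le C\delta\sqrt{L\log p}.$$

**Lemma A.4.** *Let $q=\sqrt{K\log p/n}\le c$. On the event of Lemma A.1 with $a_i=\mathbf e_i$ and $k=4(K+1)$, estimator (I) satisfies*
$$\max_j(\|\Delta_j\|_\Sigma+\|\Delta_j\|_{\widehat\Sigma})\le Cq.$$
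*For attractive $\Theta$, the same holds for (II), with $K'$ replacing $K$ in $q$ and $k$.*

For the last lemma, put
$$\ell_0=\lceil\log^2p\rceil,\qquad \ell=\min(K,\ell_0),\qquad d=r(\Theta)\ell_0^2.$$
Call $i$ and $k$ *linked* if $|\Theta_{ik}|>1/\ell_0$. Each index is linked to at most $d$ indices, including itself.

**Lemma A.5.** *Let $q_1=\sqrt{K\log p/n_1}$ satisfy $Kq_1^2\le c$. With probability at least $1-1/p$, estimator (III) satisfies $\max_j\|\Delta_j\|_\Sigma\le Cq_1$, and each column of $B$ has fewer than $\ell d$ entries larger than $C_1q_1^2/\sqrt\ell$ in absolute value. Here $C_1$ is absolute.*

### Appendix A.1 The proof of Theorem 3.1

We may assume $\eta\le c$, since otherwise (3) and (4) are trivial. Note that $q\le\eta$ and $1/p\le\eta$. Work on the event of Lemma A.4.

The supports of $\widehat\Theta_i,\Theta_i,\widehat\Theta_j,\Theta_j$ together contain at most $4(K+1)$ indices, among them $i$ and $j$. Thus (A.3) gives $|R_{ij}|\le Cq^2$. Applied to $V=\{i,j\}$, it also gives $|\xi_{ij}|\le C\sqrt{\log p}$. The Cauchy–Schwarz inequality gives $|B_{ij}|\le Cq^2$.

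Lemma A.3 with $\delta=Cq$ proves the claim about $\widehat\sigma$. By (A.1),
$$|\mathcal M(t)-\mathcal M(\xi)|\le C(q\sqrt{\log p}+\sqrt nq^2)\le CK\log p/\sqrt n .$$
Together with (A.2) and Nazarov's inequality, this proves (3).

Since $F_S$ is continuous, $F_S(\bar c_G(\alpha))=1-\alpha$. Lemma A.3 therefore yields
$$|F_\Theta(\bar c_G(\alpha))^2-(1-\alpha)^2|\le C\eta.$$
It follows that
$$|F_\Theta(\bar c_G(\alpha))-(1-\alpha)|\le\beta:=C\min\{\eta/(1-\alpha),\sqrt\eta\}.$$
On our event, $\mathcal M(t)>\bar c_G(\alpha)$ implies $F_\Theta(\mathcal M(t))\ge1-\alpha-\beta$. It is implied by $F_\Theta(\mathcal M(t))>1-\alpha+\beta$. By (3), the law of $F_\Theta(\mathcal M(t))$ is within $C\eta$ of the uniform law in Kolmogorov distance. This proves (4).

The proof for (II) is identical, with $K'$ in place of $K$. ∎

### Appendix A.2 The proof of Theorem 3.2

We have $K\log^3p\le n\omega^2$ and $q_1^2\le K\log p/(n\sqrt\omega)$. Consequently
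$$Kq_1^2\le\omega^{3/2},\qquad q_1\log p\le\omega^{3/4},\qquad \sqrt nq_1^2\le\sqrt{\omega\log p},\qquad \frac{\sqrt nq_1^2}{\sqrt\ell}\le\sqrt{\frac{\omega}{\log p}}.\tag{A.4}$$
For the last bound, consider $\ell=K$ and $\ell=\ell_0$ separately.

Condition on a first sample satisfying Lemma A.5. The set
$$G_0=\{(i,j)\in G:|B_{ij}|>C_1q_1^2/\sqrt\ell\}$$
is now fixed. Since $B$ is symmetric, $|G_0|\le\tau(G)\ell d$.

Apply Lemma A.1 to the second sample with $a_i=\Delta_i$ and $k=4$. With probability at least $1-1/p$, for all $i,j$,
$$\|\Delta_j\|_{\widehat\Sigma}\le Cq_1,\qquad\sqrt N|R_{ij}|\le Cq_1\sqrt{\log p},\qquad|\xi_{ij}|\le C\sqrt{\log p}.$$
Lemma A.3 with $\delta=Cq_1$ gives the claim about $\widehat\sigma$, and also $\sup_x|F_S-F_\Theta|=o(1)$. By (A.1), (A.4) and $|B_{ij}|\le Cq_1^2$,
$$\max_{G\setminus G_0}|t_{ij}-\xi_{ij}|\le C\sqrt{\omega/\log p},\qquad\max_G|t_{ij}-\xi_{ij}|\le C\sqrt{\omega\log p}.\tag{A.5}$$

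We next show that $G_0$ does not affect the maximum. The right side of (A.2) is $O(\omega)$. A Gaussian union bound therefore gives
$$\max_{G_0}|\xi_{ij}|\le b_1+o_P(\sqrt{\log p}),\qquad b_1^2=2\log\{\tau(G)\ell d\}.$$

The correlation of $\zeta^\Theta_{ij}$ and $\zeta^\Theta_{kl}$ is at most $2/\ell_0$ unless one of $k,l$ is linked to $i$ and the other to $j$. There are at most $d^2$ such pairs. Greedy selection gives at least $m/d^2$ entries of $G$ whose pairwise correlations are at most $2/\ell_0$. Compare them with an equicorrelated vector by Slepian's inequality, and apply (A.2). This gives
$$\mathcal M(\xi)\ge b_2-o_P(\sqrt{\log p}),\qquad b_2^2=2\log(m/d^2).$$

By Assumption 3.3, for large $p$,
$$b_2^2-b_1^2\ge2\log(p^\epsilon/\ell_0^7)\ge\epsilon\log p.$$
Since $b_2\le2\sqrt{\log p}$, we obtain $b_2-b_1\ge(\epsilon/4)\sqrt{\log p}$.

By the second bound in (A.5), both $\mathcal M(\xi)$ and $\mathcal M(t)$ are attained outside $G_0$ with probability tending to one. By the first bound, they then differ by $o(1/\sqrt L)$. Nazarov's inequality and (A.2) give
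$$\sup_x|P(\mathcal M(t)\le x)-F_\Theta(x)|\to0.$$
The quantile argument of Appendix A.1 finishes the proof. All the bounds are uniform in $\Theta$, $G$ and the conditioned first sample. ∎

### Appendix A.3 The proof of Proposition 3.1

Take $m=1$ in part (b). In both parts $m^2K^2\le p^{1-\epsilon}$.

Choose $mK$ disjoint groups of size $g=\lfloor p/(2mK)\rfloor$ in $\{m+1,\dots,p\}$, and assign $K$ groups to each $i\le m$. Pick one index uniformly and independently from each group. Let $v_i$ be the indicator vector of the indices picked for $i$, divided by $\sqrt K$. Put
$$\Sigma=I+a\sum_{i\le m}(\mathbf e_iv_i^T+v_i\mathbf e_i^T),\qquad a^2=\frac\epsilon4\min\Big\{1,\frac{K\log p}n\Big\}.$$
The blocks have size $K+1$ and $a\le1/2$, so $\Theta\in\mathcal G(2,K)$. The leading $m\times m$ submatrix of $\Theta$ is $(1-a^2)^{-1}I$.

Let $\bar P$ be the resulting mixture law of the sample, and let $P_I$ be its law at $\Theta=I$. For two of these covariances, $I+A$ and $I+A'$, the product of the likelihood ratios has $P_I$-expectation
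$$\det(I-AA')^{-n/2}=\prod_{i\le m}(1-a^2v_i^Tv_i')^{-n}\le\exp(2na^2W/K).$$
Here $W$ counts the indices picked in both draws, so $W\sim\mathrm{Bin}(mK,1/g)$. Hence
$$1+\chi^2(\bar P,P_I)\le\exp(mKp^{\epsilon/2}/g).$$
The total variation distance therefore satisfies $\mathrm{TV}\le CmKp^{\epsilon/4-1/2}\to0$.

(a) Here $\mathrm{TV}+1/p=o(\eta_0)$, and $F_\Theta=\Phi^m$ for all the matrices used. Let $T_0$ and $T_1$ be the maximum statistics centered at $1$ and at $(1-a^2)^{-1}$. When $\max_i\widehat\sigma_{ii}\le\bar\sigma$, we have $T_1\le T_0-b$, where
$$b=\sqrt na^2/\bar\sigma=\epsilon\eta_0/(4\bar\sigma\sqrt L).$$
Let $D$ be the supremum in the statement and $x_0$ the median of $\Phi^m$. Then
$$\Phi(x_0)^m+D\ge\bar P(T_1\le x_0)\ge\Phi(x_0+b)^m-D-\mathrm{TV}-1/p.$$
On $[x_0,x_0+L^{-1/2}]$, the density of $\Phi^m$ is at least $m\phi(x)/2\ge c\sqrt L$. Thus $2D\ge cb\sqrt L-o(\eta_0)$, as required.

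(b) With $P_I$-probability at least $1/2-o(1)$, the interval contains both $1$ and $(1-a^2)^{-1}$. Its length is then at least $a^2$, and $a^2/\sqrt{\log p/n}\to\infty$. ∎

### Appendix A.4 The proof of Lemma A.1

For a fixed $V$, the space has dimension $s\le2|V|$. In a $\Sigma$-orthonormal basis, the data form an $N\times s$ standard Gaussian matrix. Its singular values lie within $\sqrt s+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ [14]. Take $z^2=8|V|\log p$. A union bound over $V$ gives failure probability at most $2\sum_{j\ge1}p^{-3j}\le1/p$. ∎

### Appendix A.5 The proof of Lemma A.2

In the two-sided case, append the negatives of all coordinates, so that $\mathcal M$ is an ordinary maximum.

A linear combination of two coordinates of $Z^A$ has variance $2\operatorname{tr}(PAPA)$, where $P$ is symmetric and supported on at most four indices. This expression is increasing in $A$ on the positive semidefinite cone. Replacing $A$ by $A'$ therefore multiplies the variance by a factor in $[(1-\gamma)^2,(1+\gamma)^2]$.

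Let $\rho$ and $\rho'$ be the correlations of two coordinates under $A$ and $A'$. Let $w_1,w_2\ge(1+\gamma)^{-1}$ be the ratios of their standard deviations under $A$ to those under $A'$. Then
$$2(1-\rho')\ge(1-\gamma)^2\{(w_1-w_2)^2+2w_1w_2(1-\rho)\}\ge2(1-4\gamma)(1-\rho).$$

Put $\theta=4\gamma$, and let $g$ be an independent standard normal variable. The correlations of $\zeta^{A'}$ are at most those of $\sqrt{1-\theta}\,\zeta^A+\sqrt\theta\,g\mathbf 1$. Write $F=F_A$, $x'=x/\sqrt{1-\theta}$ and $\nu^2=\theta/(1-\theta)$. Slepian's inequality gives
$$F_{A'}(x)\le\mathbb EF(x'+\nu g).$$

Let $\kappa=C\sqrt L$ be a Lipschitz constant for $F$, and put $u=F(x')$. If $u\le\kappa\nu$, the last expectation is at most $2\kappa\nu$.

Suppose instead that $u>\kappa\nu$. The function $F$ is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave. Hence $F(x'+y)\le ue^{ay}$ for all $y$, with some $0\le a\le\kappa/u$. It follows that
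$$\{\mathbb EF(x'+\nu g)\}^2\le u^2\exp(\kappa^2\nu^2/u^2)\le u^2+2\kappa^2\nu^2 .$$
In both cases, $F_{A'}(x)^2\le F(x')^2+C\gamma L$.

The density $f$ of $F$ satisfies $f(y)\le\min\{\kappa,2m\phi(y)\}$. Thus $|y|f(y)\le CL$, and integration gives $|F(x')-F(x)|\le C\gamma L$. Exchanging $A$ and $A'$ gives the same correlation inequality, which completes the proof. ∎

### Appendix A.6 The proof of Lemma A.3

Put $y_i^0=X\Theta_i/\sqrt N$. These vectors have Gram matrix $S^0=\Theta\widehat\Sigma\Theta$. By (A.3), Lemma A.2 applies to $\Theta$ and $S^0$ with $\gamma=C\delta$. Hence
$$\sup_x|F_{S^0}^2-F_\Theta^2|\le C\delta L.$$

Since $\|y_i-y_i^0\|_2\le\delta$, we have $|S_{ij}-\Theta_{ij}|\le C\delta$. This proves the bound for $\widehat\sigma$.

Now construct $Z^S$ and $Z^{S^0}$ by (2), using the same $H$. Given the data, each $\zeta^S_{ij}-\zeta^{S^0}_{ij}$ is centered Gaussian with standard deviation at most $C\delta$. All these differences are at most $C\delta\sqrt{\log p}$ in absolute value with probability at least $1-1/p$. Nazarov's inequality gives
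$$\sup_x|F_S-F_{S^0}|\le C\delta\sqrt{L\log p}+1/p.$$
Combine the two bounds, using $L\le3\log p$ and $1/p\le\delta$. ∎

### Appendix A.7 The proof of Lemma A.4

It suffices to show that
$$f_j(\widehat\Theta_j)\le f_j(\Theta_j)+Cq^2.\tag{A.6}$$
Indeed, expanding $f_j$ and using (A.3) then gives
$$\tfrac12\|\Delta_j\|^2_{\widehat\Sigma}\le-\Delta_j^TE\Theta_j+Cq^2\le Cq\|\Delta_j\|_{\widehat\Sigma}+Cq^2,$$
which implies the lemma. For (I), inequality (A.6) holds by definition.

For (II), we may change signs so that the off-diagonal entries of $\Theta$ are nonpositive. Every principal submatrix of $\Theta$ then has an entrywise nonnegative inverse. In particular, all conditional covariances are nonnegative.

*The first step.* We follow the resistance argument of [8]. Let $D=\operatorname{diag}(\Sigma\mathbf 1)$. The matrix $D\Theta D$ has positive row sums, so
$$D\Theta D=\sum_{i<k}w_{ik}(\mathbf e_i-\mathbf e_k)(\mathbf e_i-\mathbf e_k)^T+\sum_iw_i\mathbf e_i\mathbf e_i^T$$
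with nonnegative weights. Its $j$th diagonal entry is a sum of at most $K+1$ of these weights. Apply to the largest of them the fact that $A\succeq waa^T$ implies $a^TA^{-1}a\le1/w$.

Undoing the scaling shows that variable $j$ has conditional variance at most $K+1$ given some single other variable. Hence $\mathrm{RSS}\le2(K+1)$ after one step.

*Later steps.* Give $\mathbb R^n$ the inner product $\langle u,v\rangle=u^Tv/n$. Write $X_j=\mu+z$, where
$$z=X\Theta_j,\qquad\mu=\sum_{k\ne j}\beta_kX_k,\qquad\beta_k=-\Theta_{kj}\ge0.$$
Let $\Pi$ project onto the orthogonal complement of the columns already selected. Put $w=\|\Pi\mu\|$ and $y=\mathrm{RSS}-\|z\|^2$.

We have $\Pi\mu=Xh$ for a $(K+K')$-sparse $h$ with $h_j=0$. Since $h^T\Sigma\Theta_j=0$, inequality (A.3) gives $|\langle\Pi\mu,z\rangle|\le C_2qw$. Hence $y\le w^2+2C_2qw$. Whenever $y\ge8C_2^2q^2$, it follows that
$$w\ge2C_2q,\qquad y\le2w^2,\qquad\langle\Pi X_j,\Pi\mu\rangle\ge w^2/2 .$$

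Empirical and population residual variances agree within a factor of two, because they minimize comparable quadratic forms. The $\beta_k$ and the conditional covariances are nonnegative, so
$$\sum_k\beta_k^2\|\Pi X_k\|^2\le4w^2.$$
Let $\psi$ be the reduction in RSS at the next step. Then $|\langle\Pi X_j,\Pi X_k\rangle|\le\sqrt\psi\,\|\Pi X_k\|$ for every $k\ne j$. At most $K$ of the $\beta_k$ are nonzero, so
$$w^2/2\le\sqrt\psi\sum_k\beta_k\|\Pi X_k\|\le2w\sqrt{K\psi}.$$
Therefore $\psi\ge y/(32K)$.

Since RSS never increases, after $K'$ steps we have
$$y\le\max\{8C_2^2q^2,\ 2(K+1)/n\}\le Cq^2.$$
Finally, $f_j(\widehat\Theta_j)=-1/(2\,\mathrm{RSS})$ and $f_j(\Theta_j)=\|z\|^2/2-1\ge-1/(2\|z\|^2)$. As $\|z\|^2\ge1/2$, this proves (A.6). ∎

### Appendix A.8 The proof of Lemma A.5

Work on the event of Lemma A.1 for the first sample, with $a_i=\mathbf e_i$ and $k=4(K+1)$. In this proof, $\|\cdot\|$ means $\|\cdot\|_{\widehat\Sigma_1}$.

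Since $\widehat\Sigma_1\Theta-I=(\widehat\Sigma_1-\Sigma)\Theta$, we have $Q(\Theta)\le Cq_1$. Hence $Q(\widehat\Theta)\le Cq_1$ as well. Applying (1) to both matrices gives
$$|h^T\widehat\Sigma_1\Delta v|\le Cq_1\|h\|(\|\Theta v\|+\|\Delta v\|)\tag{A.7}$$
for all admissible $h$ and $v$. Taking $v=\mathbf e_j$ and $h=\Delta_j$ yields $\|\Delta_j\|\le Cq_1$. Thus $\|\Delta_j\|_\Sigma\le Cq_1$.

Fix $j$ and a set $J$ of $\ell$ pairwise unlinked indices. Put
$$v=\sum_{i\in J}\operatorname{sign}(\Delta_i^T\widehat\Sigma_1\Delta_j)\,\mathbf e_i .$$
Then
$$\|\Theta v\|^2\le2v^T\Theta v\le2(\ell+\ell^2/\ell_0)\le4\ell.$$
Also $\|\Delta v\|\le Cq_1\ell\le C\sqrt\ell$, because $\ell q_1^2\le Kq_1^2\le c$. Taking $h=\Delta_j$ in (A.7) gives
$$\sum_{i\in J}|\Delta_i^T\widehat\Sigma_1\Delta_j|\le Cq_1^2\sqrt\ell .$$

By (A.3), replacing $\widehat\Sigma_1$ by $\Sigma$ changes each term by at most $Cq_1^3\le Cq_1^2/\sqrt\ell$. Hence
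$$\sum_{i\in J}|B_{ij}|\le C_1q_1^2\sqrt\ell.$$
The set $\{i:|B_{ij}|>C_1q_1^2/\sqrt\ell\}$ therefore contains no $\ell$ pairwise unlinked indices. Greedy selection finds such indices in any set of size at least $\ell d$, which proves the lemma. ∎
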